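\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage{amsthm}
\usepackage{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\spn}{span}

\title{Two affine edge functions are necessary and sufficient for universality of Kolmogorov--Arnold networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Deep Kolmogorov--Arnold Networks (KANs) are known to be universal when their
edges may carry all affine functions and one continuous non-affine function
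$\sigma$. How many affine functions must be kept if they are to serve every
such $\sigma$? We prove that the answer is exactly two, which solves a problem
of Ismailov. Neither the zero function nor the identity is needed. Moreover,
for one explicit pair of affine functions the width can be bounded as well:
fully connected KANs with $n$ inputs, $m$ outputs and width $\max\{n+m,4\}$,
whose edges carry only this pair and $\sigma$, are universal if and only if
$\sigma$ is non-affine. For $m=1$ and $n\ge3$ this width is within one of the
least possible. With the same pair and unrestricted width, five hidden layers
give universality if and only if $\sigma$ is nonpolynomial. We also determine
all affine families that serve every $\sigma$, among those having a slope
$\alpha$ with $0<|\alpha|\le1$. They are the families with slopes of both
signs, a non-integer slope and a nonzero intercept.
\end{abstract}

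\section{Introduction}

A Kolmogorov--Arnold Network (KAN) is a layered network in which every edge
applies a univariate function and every node adds up what it receives
\cite{Liu2024}. The model takes its name from the representation
\[
f(x_1,\dots,x_n)=\sum_{k=1}^{2n+1}\Phi_k\Bigl(\sum_{j=1}^n\psi_{kj}(x_j)\Bigr)
\]
of an arbitrary $f\in C([0,1]^n)$ by continuous univariate functions
\cite{Kolmogorov1957}. There the size of the network is fixed and the functions
$\Phi_k$ vary with $f$. This paper concerns the opposite situation, in which
the edge functions come from a very short list chosen in advance.

\begin{definition}
Let $\mathcal E\subset C(\R)$. A \emph{layer} with edge functions in
$\mathcal E$ is a map $T:\R^{p}\to\R^{q}$ of the form
\[
(Ty)_i=\sum_{j=1}^{p}\psi_{ij}(y_j),\qquad \psi_{ij}\in\mathcal E .
\]
A \emph{KAN with $L$ hidden layers} is a composition
$T^{(L+1)}\circ\cdots\circ T^{(1)}:\R^n\to\R^m$ of such maps. The components of
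$T^{(\ell)}\circ\cdots\circ T^{(1)}$ are the \emph{nodes} of layer $\ell$. The
\emph{width} is the largest number of nodes in the layers $1,\dots,L$. For a
compact set $K\subset\R^n$, we write $\mathcal K_{\mathcal E}(K)$ for the set
of restrictions to $K$ of all such networks with $m=1$.
\end{definition}

As in \cite{Ismailov2026a}, every edge carries a member of $\mathcal E$. An edge
can therefore be switched off only if $0\in\mathcal E$, and it can pass a value
on unchanged only if $\mathcal E$ contains the identity.

\begin{definition}
A family $A$ of affine functions on $\R$ is \emph{complete} if
$\mathcal K_{A\cup\{\sigma\}}(K)$ is dense in $C(K)$ for every continuous
non-affine $\sigma$, every $n$ and every compact set $K\subset\R^n$.
\end{definition}

The main theorem of Ismailov \cite[Theorem~5.1]{Ismailov2026a} states that the
family of all affine functions is complete. He also proved that the five
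functions $0,1,t,-t,t/2$ suffice for nonpolynomial $\sigma$, and that a finite
family depending on $\sigma$ suffices in general. He asked for a minimal
complete family, and whether five can be lowered in the nonpolynomial case.

The closest later result is also due to Ismailov
\cite[Theorem~2.2]{Ismailov2026b}: starting from the coordinate functions, one
obtains a dense class by addition and by composition with $\sigma$ and $1-t/2$.
The expressions there are not arranged in fully connected layers, and writing
them as KANs uses zero and identity edges. In our terms, that theorem shows
that the three-element family $\{0,t,1-t/2\}$ is complete. In the finite-family
results of both papers, the width and the depth are unrestricted.

For multilayer perceptrons with arbitrary real weights, Kidger and Lyons
\cite{KidgerLyons2020} proved universality at width $n+m+2$ for continuous
non-affine activations having a continuous nonzero derivative at some point.
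G\"unt\"urk and Li \cite{GunturkLi2021} studied networks whose nonzero
parameters take two values. Finite sets of maps with dense compositions were
constructed by Cai \cite{Cai2023} in the setting of flow maps and by Javaheri
\cite{Javaheri2012} in the setting of matrices. In these last two works the
maps are designed for the given dimension. Here every layer, in every
dimension, has to be assembled from the same three univariate functions.

Our results are as follows. Throughout the paper,
\begin{equation}\label{eq:pair}
\beta=\frac2\pi,\qquad
A_*=\bigl\{\,t\mapsto 1-\beta t,\quad t\mapsto 1+(1-\beta)t\,\bigr\}.
\end{equation}
We give three necessary conditions for completeness
(Proposition~\ref{prop:nec}) and prove that they are sufficient whenever some
integer combination of the slopes lies in $(0,1]$ (Theorem~\ref{thm:class}).
It follows that the least size of a complete family is two, and that two is
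also the least size for nonpolynomial $\sigma$ (Corollary~\ref{cor:two}). This
answers both questions of \cite{Ismailov2026a}. We also find all affine
functions that can replace $1-t/2$ in \cite{Ismailov2026b}, a question left open
there (Corollary~\ref{cor:generator}).

For the pair $A_*$ we can in addition bound either the depth or the width. With
five hidden layers, universality holds exactly for nonpolynomial $\sigma$
(Theorem~\ref{thm:depth}). With width $\max\{n+m,4\}$, it holds exactly for
non-affine $\sigma$ (Theorem~\ref{thm:width}). No regularity of $\sigma$ beyond
continuity is assumed anywhere.

The difficulty common to these proofs is that, without zero edges, each node
contributes to all nodes of the next layer, so subnetworks cannot simply be
placed side by side. When the width is free, we choose the multiplicities of
the nodes so that the unwanted contributions cancel. When it is fixed, we show
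that the layers built from $A_*$ generate a dense semigroup of affine maps.

\section{Necessary conditions on the affine family}

We begin with three elementary obstructions. For an affine function
$t\mapsto at+b$, we call $a$ its slope and $b$ its intercept. Consider the
following conditions on an affine family $A$:
\begin{itemize}
\item[(C1)] some member of $A$ has positive slope, and some member has negative slope;
\item[(C2)] some member of $A$ has a non-integer slope;
\item[(C3)] some member of $A$ has a nonzero intercept.
\end{itemize}

\begin{proposition}\label{prop:nec}
If $A$ violates one of {\rm(C1)--(C3)}, then there is a continuous
nonpolynomial function $\sigma$ such that, for every $n$ and $K=[-1,1]^n$, the
class $\mathcal K_{A\cup\{\sigma\}}(K)$ is not dense in $C(K)$.
\end{proposition}

\begin{proof}
If all slopes are nonnegative, take $\sigma(t)=e^t$. Then every node is
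nondecreasing in $x_1$. If all slopes are nonpositive, take $\sigma(t)=-e^t$. By
induction, $(-1)^\ell h$ is then nondecreasing in $x_1$ for every node $h$ of
layer $\ell$. In both cases each network is monotone in $x_1$, so $|x_1|$ cannot
be approximated.

In the other two cases take $\sigma(t)=\sin 2\pi t$. If all slopes are integers,
every edge function preserves congruence modulo $1$. Hence
$F(1,0,\dots,0)-F(0)\in\Z$ for every network $F$, and $x_1/2$ cannot be
approximated. If all intercepts vanish, then $F(0)=0$ for every network $F$.
\end{proof}

In particular, neither $\{1-t/2\}$ nor $\{0,1-t/2\}$ is complete.

\section{Universality with a prescribed affine family}\label{sec:class}

We now prove a converse of Proposition~\ref{prop:nec}. Let $\Gamma(A)$ be the
additive subgroup of $\R$ generated by the slopes of the members of $A$.

\begin{theorem}\label{thm:class}
Let $A$ be a family of affine functions such that $\Gamma(A)$ meets $(0,1]$.
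Then $A$ is complete if and only if it satisfies {\rm(C1)--(C3)}.
\end{theorem}

The hypothesis holds whenever $A$ has a slope $\alpha$ with $0<|\alpha|\le1$,
and also whenever $A$ has two nonzero slopes with irrational ratio.

Only sufficiency remains to be proved, and we first fix the setting. By the
hypothesis and (C2), $\Gamma(A)$ meets the open interval $(0,1)$: if
$1\in\Gamma(A)$, take the fractional part of a non-integer slope. Passing to a
subfamily, we may assume that $A$ is finite, satisfies (C1) and (C3), and that
some integer combination $\kappa$ of its members has slope $\alpha\in(0,1)$. Fix
$\lambda_0,\lambda_1\in A$ with different slopes and write
\[
\lambda_1(t)-\lambda_0(t)=\gamma t+\delta,\quad\gamma\ne0,
\qquad\qquad \rho=\sigma-\lambda_0 .
\]
By the Tietze extension theorem, we may take $K$ to be a cube. Let
$V\subset C(K)$ be the $(n+1)$-dimensional space of affine functions. Subgroups
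of $C(K)$ are additive, and $\spn$ denotes the real linear span.

Call a set $\Lambda\subset C(K)$ \emph{$\ell$-available} if, for every finite
$H\subset\Lambda$ and $\varepsilon>0$, there is one network with edge functions
in $A\cup\{\sigma\}$ such that each $h\in H$ lies within $\varepsilon$ of a node
of its layer $\ell$. We say \emph{available} if this holds for some $\ell\ge2$.
The closure of an $\ell$-available set is $\ell$-available. A node of layer
$\ell\ge2$ is the output of a network with $\ell-1$ hidden layers, so available
sets lie in the closure of $\mathcal K_{A\cup\{\sigma\}}(K)$.

After truncating a network at layer $\ell$, we may delete or repeat the nodes of
that layer. Also, $h\mapsto\psi\circ h$ is continuous on $C(K)$ for each
$\psi\in C(\R)$. Hence, if $h_1,\dots,h_r$ belong to an $\ell$-available set,
with repetitions allowed, then
\begin{equation}\label{eq:step}
\Bigl\{\sum_{j=1}^r\psi_j\circ h_j:\ \psi_j\in A\cup\{\sigma\}\Bigr\}
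\quad\text{is $(\ell+1)$-available.}
\end{equation}

Let $P(\Lambda)$ be the group generated by the functions $\lambda\circ h$, and
$Q(\Lambda)$ the group generated by the functions
$(\lambda-\tilde\lambda)\circ h$, where $\lambda,\tilde\lambda\in A$ and
$h\in\Lambda$. Call $\Lambda$ \emph{balanced} if both constants $1$ and $-1$ are
linear combinations of the functions $\lambda\circ h$ with nonnegative
coefficients. A set containing a balanced set is balanced.

The first lemma takes the place of the zero edge.

\begin{lemma}\label{lem:cancel}
Let $\Lambda$ be balanced and $\ell$-available, and let
$b\in\overline{P(\Lambda)}$. Then the set
\[
\bigl(b+Q(\Lambda)\bigr)\cup\{b+\rho\circ h:h\in\Lambda\}
\]
is $(\ell+1)$-available.
\end{lemma}

\begin{proof}
By approximation we may assume that $b\in P(\Lambda)$. Let $U$ be a finite
subset of $Q(\Lambda)\cup\rho\circ\Lambda$. Choose a finite balanced set
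$H\subset\Lambda$ such that $U\subset Q(H)\cup\rho\circ H$ and
\[
b=\sum_{\lambda\in A,\,h\in H}m_{\lambda,h}\,\lambda\circ h,
\qquad m_{\lambda,h}\in\Z .
\]

By (C1), there are numbers $c_\lambda>0$ such that
$\sum_{\lambda\in A}c_\lambda\lambda$ has slope zero. Then
$\sum_{\lambda,h}c_\lambda\,\lambda\circ h$ is constant. Since $H$ is balanced,
this constant can be cancelled by a nonnegative combination. Thus
\[
\sum_{\lambda\in A,\,h\in H}c_{\lambda,h}\,\lambda\circ h=0
\qquad\text{with all }c_{\lambda,h}>0 .
\]
By Dirichlet's simultaneous approximation theorem, there is a sequence of
integers $N\to\infty$ along which all the numbers $Nc_{\lambda,h}$ are within
$o(1)$ of integers $k_{\lambda,h}$. Put
$n_{\lambda,h}=m_{\lambda,h}+k_{\lambda,h}$. Along this sequence,
\[
n_{\lambda,h}\to\infty,\qquad
\tilde b:=\sum_{\lambda,h}n_{\lambda,h}\,\lambda\circ h\to b .
\]

Apply \eqref{eq:step} to the list in which each $h\in H$ occurs
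$\sum_\lambda n_{\lambda,h}$ times. Assigning $\lambda$ to $n_{\lambda,h}$ of
the copies of $h$ gives the sum $\tilde b$. Changing the function on one copy of
$h$ from $\tilde\lambda$ to $\lambda$ adds $(\lambda-\tilde\lambda)\circ h$ to
this sum. Changing it from $\lambda_0$ to $\sigma$ adds $\rho\circ h$. Each
$u\in U$ is produced by a number of such changes that does not depend on $N$.
For large $N$ there are enough copies to make them, so $\tilde b+U$ is
$(\ell+1)$-available. Letting $N\to\infty$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:balanced}
\begin{itemize}
\item[\rm(a)] If $1\in\spn H$, then $MH=\{Mh:h\in H\}$ is balanced for all large $M$.
\item[\rm(b)] If $G$ is a subgroup of $C(K)$ with $1\in\spn G$, then every coset
$b+G$ is balanced.
\end{itemize}
\end{lemma}

\begin{proof}
By (C1), for each $a\in\R$ there is a nonnegative combination $\theta_a$ of
members of $A$ with slope $a$. Write $1=\sum_{i=1}^r a_iu_i$, with $u_i$ in $H$
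or in $G$, respectively. Then
\[
\sum_{i=1}^r\theta_{\pm a_i}\circ(Mu_i)=\pm M+C_\pm ,
\]
where the constants $C_\pm$ do not depend on $M$. For large $M$ the two
right-hand sides have opposite signs, which proves (a). For (b), put
$a_0=-\sum_{i=1}^r a_i$ and $u_0=0$, and argue in the same way with
$\sum_{i=0}^r\theta_{\pm a_i}\circ(b+Mu_i)$, where $M$ is a large integer.
\end{proof}

Define the finite subsets
\[
H_1=\Bigl\{\sum_{j=1}^n\psi_j(x_j):\psi_j\in A\Bigr\},\qquad
H_2=\Bigl\{\sum_{h\in H_1}\psi_h\circ h:\psi_h\in A\Bigr\}
\]
of $V$. They provide the first two layers of our networks.

\begin{lemma}\label{lem:start}
For all large integers $M$, the set $MH_2$ is balanced and $2$-available, and
the group $Q(MH_2)$ is $3$-available and spans $V$.
\end{lemma}

\begin{proof}
We first show that $H_2$ spans $V$. Comparing sums that differ in one term, we
see that $\gamma x_j+\delta$ is a difference of two members of $H_1$. Likewise,
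$(\lambda-\tilde\lambda)\circ h\in\spn H_2$ for all
$\lambda,\tilde\lambda\in A$ and $h\in H_1$. In particular, $\spn H_2$ contains
$\gamma h+\delta$ for all $h\in H_1$. Taking differences, we find that it
contains $x_j-t_0$ for all $j$, where $t_0=-\delta/\gamma$.

Suppose that $\spn H_2\ne V$. Then $\spn H_2$ is spanned by the $n$ functions
$x_j-t_0$, so all its elements vanish at $z=(t_0,\dots,t_0)$; here affine
functions are regarded as defined on $\R^n$. It follows that $h(z)=t_0$ for all
$h\in H_1$, and then that all $\lambda\in A$ take the same value $c$ at $t_0$.
The members of $H_2$ take the value $|H_1|c$ at $z$, so $c=0$. The members of
$H_1$ take the value $nc$ at $z$, so $t_0=0$. Thus $\lambda(0)=0$ for all
$\lambda\in A$, contrary to (C3).

Repeating each member of $H_1$ exactly $M$ times in \eqref{eq:step} shows that
$MH_2$ is $2$-available. For large $M$ it is balanced by
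Lemma~\ref{lem:balanced}(a), and then $Q(MH_2)$ is $3$-available by
Lemma~\ref{lem:cancel} with $b=0$. This subgroup of $V$ contains the functions
$\gamma M\bigl(h+\delta/(\gamma M)\bigr)$, $h\in H_2$. They span $V$ for large
$M$, because a small perturbation of a finite spanning set still spans.
\end{proof}

Call a subgroup $G\subset C(K)$ \emph{admissible} if it is available and
$V\subset\spn G$. By Lemma~\ref{lem:start}, an admissible group exists. In the
next lemma we steer one node to a prescribed function, while the information
already computed is kept in the differences between nodes.

\begin{lemma}\label{lem:extend}
Let $G$ be admissible, $u\in\spn G$ and $\varepsilon>0$. Then there are a
function $b$ and an admissible group $G'$ such that $\|b-u\|<\varepsilon$, the
set $\{b\}$ is available, and $\spn G'$ contains $G$ and $\sigma\circ b$.
\end{lemma}

\begin{proof}
Let $\kappa^k$ be the $k$-th iterate of $\kappa$, and let $g\in G$. We claim that
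\[
\Lambda_k=\kappa^k\circ g+\gamma^kG
\]
is available for every $k\ge0$. Indeed, $\Lambda_0=G$, and each $\Lambda_k$ is
balanced by Lemma~\ref{lem:balanced}(b). Since $\kappa$ is an integer
combination of members of $A$, we have $\kappa^{k+1}\circ g\in P(\Lambda_k)$.
Taking differences of the functions $\gamma h+\delta$, $h\in\Lambda_k$, gives
$\gamma^{k+1}G\subset Q(\Lambda_k)$. The claim follows from
Lemma~\ref{lem:cancel} by induction.

Let $t_*$ be the fixed point of $\kappa$, so that
$\kappa^k(t)=\alpha^kt+(1-\alpha^k)t_*$. Write $u-t_*=\sum_i a_ig_i$ with
$g_i\in G$, and choose $g=\sum_i\lfloor a_i\alpha^{-k}\rfloor g_i$. For large
$k$, the function $b=\kappa^k\circ g\in\spn G$ satisfies $\|b-u\|<\varepsilon$.
It belongs to the available set $\Lambda_k$.

Lemma~\ref{lem:cancel}, applied to $\Lambda_k$ and $0\in P(\Lambda_k)$, shows
that $\Lambda'=\gamma^{k+1}G\cup\{\rho\circ b\}$ is available. This set is
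balanced, so one more application shows that $G'=Q(\Lambda')$ is available.
Since $0\in\Lambda'$, the group $G'$ contains $\gamma\Lambda'$. Hence $\spn G'$
contains $G$ and $\rho\circ b$. It also contains $\lambda_0\circ b\in\spn G$, and
therefore $\sigma\circ b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Call a finite set $\mathcal F\subset C(K)$ \emph{good} if, for every
$\varepsilon>0$, there is an admissible group $G$ such that every
$f\in\mathcal F$ lies within $\varepsilon$ of $\spn G$. The set
$\{1,x_1,\dots,x_n\}$ is good by Lemma~\ref{lem:start}. A good set remains good
when a linear combination of its members is adjoined. By Lemma~\ref{lem:extend}
and the continuity of $u\mapsto\sigma\circ u$, it also remains good when
$\sigma\circ f$ is adjoined for some member $f$.

Consequently, the output of any KAN whose edge functions are affine or equal to
$\sigma$ belongs to a good set. By Lemma~\ref{lem:extend}, the members of good
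sets lie in the closure of $\mathcal K_{A\cup\{\sigma\}}(K)$. For non-affine
$\sigma$ these outputs are dense in $C(K)$, by
\cite[Theorem~5.1]{Ismailov2026a} or by Theorem~\ref{thm:width} below, whose
proof does not use this section. Hence $A$ is complete.
\end{proof}

\begin{corollary}\label{cor:two}
The least cardinality of a complete affine family is two. It is still two if
density is required only for nonpolynomial $\sigma$, or only in one fixed
dimension $n$. The pairs $\{t,1-t/2\}$ and $A_*$ are complete.
\end{corollary}

\begin{proof}
Both pairs satisfy the hypothesis of Theorem~\ref{thm:class} and (C1)--(C3). A
family with at most one member violates (C1), so Proposition~\ref{prop:nec}
applies to it.
\end{proof}

We next answer the question in \cite[Remark~3.3]{Ismailov2026b}. Given $\sigma$
and an affine function $g$, let $\mathcal S_n$ be the smallest class of
functions on $\R^n$ that contains the coordinates and is closed under addition
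and under $u\mapsto\sigma\circ u$ and $u\mapsto g\circ u$.

\begin{corollary}\label{cor:generator}
Let $g(t)=at+b$ and $n\ge1$. The class $\mathcal S_n$ is dense in $C(K)$ for
every continuous non-affine $\sigma$ and every compact set $K\subset\R^n$ if and
only if
\[
a<0,\qquad a\notin\Z,\qquad b\ne0 .
\]
\end{corollary}

\begin{proof}
These conditions are (C1)--(C3) for $A=\{0,t,g\}$, and $1\in\Gamma(A)$. Zero and
identity edges allow networks to be lengthened, placed in parallel and added.
Hence $\mathcal S_n|_K\subset\mathcal K_{A\cup\{\sigma\}}(K)$, and necessity
follows from Proposition~\ref{prop:nec}.

Assume the three conditions. The closure $\overline{\mathcal S}$ of
$\mathcal S_n|_K$ is stable under the same operations as $\mathcal S_n$. If
$0\in\overline{\mathcal S}$, then every node of a network with edge functions in
$A\cup\{\sigma\}$ lies in $\overline{\mathcal S}$, and Theorem~\ref{thm:class}
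gives density. To see that $0\in\overline{\mathcal S}$, consider the members
\[
f_1=x_1,\qquad f_2=ax_1+b,\qquad f_3=g\circ(Mf_2)=Ma^2x_1+(Ma+1)b
\]
of $\mathcal S_n$, and also $f_4=g\circ(M'x_1)=M'ax_1+b$. Here $M,M'$ are
positive integers, and $M$ is chosen so that $c:=-(Ma+1)>0$. For large $M'$, the
function $f_3+cf_4$ is a negative multiple of $f_1$. Thus $f_1,f_3,f_4$ satisfy
a linear relation with positive coefficients. By Dirichlet's theorem, as in
Lemma~\ref{lem:cancel}, their combinations with positive integer coefficients
come arbitrarily close to $0$.
\end{proof}

\section{Universality with two affine functions and five hidden layers}

The families $\{0,1,t,-t,t/2\}$ and $\{0,t,1-t/2\}$ cannot serve all
nonpolynomial functions at any fixed depth. Indeed, for $\sigma(t)=\max\{t,0\}$,
every network with $L$ hidden layers then satisfies $F(0)\in2^{-L-1}\Z$. The
pair \eqref{eq:pair} behaves differently. From now on,
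\[
\lambda_0(t)=1-\beta t,\qquad \lambda_1(t)=\lambda_0(t)+t,\qquad
\rho=\sigma-\lambda_0 .
\]

\begin{theorem}\label{thm:depth}
Let $\sigma:\R\to\R$ be continuous. The KANs with five hidden layers and edge
functions in $A_*\cup\{\sigma\}$ are dense in $C(K)$ for every compact set
$K\subset\R^n$ if and only if $\sigma$ is nonpolynomial.
\end{theorem}

\begin{proof}
If $\sigma$ is a polynomial, these networks are polynomials of bounded degree,
and so they are not dense in $C([0,1]^n)$.

Let $\sigma$ be nonpolynomial and let $K$ be a cube. We use the notation of
Section~\ref{sec:class}, with $\gamma=1$ and $\delta=0$. Now $Q(\Lambda)$ is the
group generated by $\Lambda$. The group $P(\Lambda)$ contains $a(h-h')$ for all
$h,h'\in\Lambda$ and $a\in\Gamma(A_*)=\Z+\beta\Z$. Since $\Gamma(A_*)$ is dense
in $\R$,
\begin{equation}\label{eq:span}
\spn\{h-h':h,h'\in\Lambda\}\subset\overline{P(\Lambda)} .
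\end{equation}

Take $M$ as in Lemma~\ref{lem:start} and put $G=Q(MH_2)$. The set $H_1$ contains
$h_0=n-\beta\sum_jx_j$ and all $h_0+x_j$, so it spans $V$. Each member of $H_1$
is a difference of two members of $H_2$. By \eqref{eq:span} and
Lemma~\ref{lem:cancel}, the coset $b+G$ is therefore $3$-available for every
$b\in V$.

Choose a basis of $V$ in $G$. Choose $b$ whose coordinates in this basis,
together with $1$, are linearly independent over $\mathbb Q$. By Kronecker's
theorem, $Q(b+G)=\Z b+G$ is dense in $V$. Lemmas~\ref{lem:balanced}(b)
and~\ref{lem:cancel} show that this group, and hence $V$, is $4$-available.
The same lemmas then show that $\Lambda=V\cup\rho\circ V$ is balanced and
$5$-available.

Since $0\in\Lambda$, it follows from \eqref{eq:span} that
$\overline{P(\Lambda)}$ contains $\spn\{\sigma\circ h:h\in V\}$. For continuous
nonpolynomial $\sigma$, this span is dense in $C(K)$ \cite{Leshno1993}. Thus
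$\overline{P(\Lambda)}=C(K)$, and by Lemma~\ref{lem:cancel} the set $\{f\}$ is
$6$-available for every $f\in C(K)$. A node of layer $6$ is the output of a
network with five hidden layers.
\end{proof}

\textbf{Remark.} No finite affine family has this property with two hidden
layers. Take $\sigma(t)=\max\{t,0\}$. On $[1,2]^n$ there are finitely many
possible nodes of the first layer, and all are affine. On a smaller cube none of
them changes sign. On that cube the nodes of the second layer are affine, so the
output is convex.

\section{Universality with two affine functions and bounded width}

The constructions above repeat nodes a large number of times. In this section we
show that the pair $A_*$ does not need this freedom.

\begin{theorem}\label{thm:width}
Let $\sigma:\R\to\R$ be continuous, let $n,m\ge1$, and let $w\ge\max\{n+m,4\}$.
Consider the KANs $\R^n\to\R^m$ with edge functions in $A_*\cup\{\sigma\}$ and
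exactly $w$ nodes in each hidden layer. They are dense in $C(K;\R^m)$ for every
compact set $K\subset\R^n$ if and only if $\sigma$ is non-affine.
\end{theorem}

Let $e_1,\dots,e_w$ be the standard basis of $\R^w$, and put
$\one=e_1+\dots+e_w$ and $E_{ij}=e_ie_j^{T}$. For a $w\times w$ matrix $B$ with
entries in $\{0,1\}$, the layer with edge functions
$\psi_{ij}=\lambda_{B_{ij}}$ is
\[
L_B(y)=By+\omega(y)\one,\qquad \omega(y)=w-\beta\sum_{j=1}^wy_j .
\]
We give $C(\R^w;\R^w)$ and $C(\R)$ the topology of uniform convergence on
compact sets. Composition is continuous in this topology, so the closure of a
semigroup of maps is again a semigroup.

\begin{proposition}\label{prop:affine}
Let $w\ge4$. The closed semigroup $\mathcal T_0$ generated by the layers $L_B$
contains every affine map $\R^w\to\R^w$.
\end{proposition}

\begin{proof}
We use only that $\beta$ is transcendental and $1/2<\beta<3/4$. For an affine
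function $\chi:\R^w\to\R$, let $d(\chi)=\chi(\one)-\chi(0)$ be the sum of its
linear coefficients, and put
\[
D[\chi](y)=y+\chi(y)\one .
\]
Since $\chi(y+t\one)=\chi(y)+t\,d(\chi)$, we have
\begin{equation}\label{eq:comp}
D[\chi]\circ D[\eta]=D\bigl[\chi+(1+d(\chi))\eta\bigr].
\end{equation}
In particular, if $d(\chi)=1$, the $j$-th iterate of $D[(r-1)\chi]$ is
$D[(r^j-1)\chi]$.

\medskip
\emph{Step 1: an expansion and a contraction in the direction $\one$.}
The identity matrix $I$ gives
\[
L_I=D[(s-1)q],\qquad s=1-\beta w<-1,\qquad
q(y)=\frac1w\sum_{j=1}^wy_j-\frac1\beta,\qquad d(q)=1 .
\]

Let $k=\lfloor\beta w\rfloor$ and $\mu=k-\beta w\in(-1,0)$. Since
$2<\beta w<w-1$, we have $2\le k\le w-2$. Put $J=\{3,\dots,k+1\}$ and define a
linear map $R$ by
\[
(Ry)_i=y_1+y_2-y_i\quad(i\in J),\qquad (Ry)_i=y_i\quad(i\notin J).
\]
Then $R^2=I$, $R\one=\one$ and $Re_w=e_w$. Define $B$ by
$By=Ry+\bigl(\sum_{j\in J}y_j\bigr)\one$. Its $i$-th row is the indicator of
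$\{i\}\cup J$ for $i\notin J$, and of $\{1,2\}\cup(J\setminus\{i\})$ for
$i\in J$. Thus $B$ has entries in $\{0,1\}$, and
\[
L_B(y)=Ry+\varphi(y)\one,\qquad \varphi(y)=\omega(y)+\sum_{j\in J}y_j,\qquad
d(\varphi)=\mu-1 .
\]
Since $L_B(y+t\one)=L_B(y)+\mu t\one$, we obtain
\[
L_B\circ L_B=D[\varphi\circ R+\mu\varphi]=D[(\mu^2-1)p],\qquad
p:=\frac{\varphi\circ R+\mu\varphi}{\mu^2-1},\qquad d(p)=1 .
\]

The constant term of $p$ and its coefficient of $y_w$ are
\[
-\frac{w}{\beta w-k+1}\qquad\text{and}\qquad\frac{\beta}{\beta w-k+1}.
\]
For $q$ they are $-1/\beta$ and $1/w$. Since $k\ne1$, the function $\nu=q-p$ is
nonconstant and satisfies $\nu(0)\ne0$ and $d(\nu)=0$.

\medskip
\emph{Step 2: $\mathcal T_0$ contains every $D[\chi]$.}
A relation $\mu^{2i}s^{2j}=1$ with positive integers $i,j$ would make $\beta$
algebraic. Hence the negative number $\log|s|/\log|\mu|$ is irrational. Let
$\tau\ne0$. By Kronecker's theorem, there is a sequence of pairs $i,j\to\infty$,
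with the parity of $j$ prescribed by the sign of $\tau$, along which
$\mu^{2i}s^j\to\tau$. By \eqref{eq:comp},
\[
L_B^{2i}\circ L_I^{j}
=D\bigl[(\mu^{2i}-1)p+\mu^{2i}(s^j-1)q\bigr]\longrightarrow D[\tau q-p].
\]
Therefore $X_\tau:=D[(\tau-1)q+\nu]$ belongs to $\mathcal T_0$ for all
$\tau\ne0$. Again by \eqref{eq:comp},
\[
X_1=D[\nu],\qquad X_\tau\circ X_{1/\tau}=D[(1+\tau)\nu].
\]
So $\nu$ belongs to the set
\[
\mathcal N=\{\eta:\ d(\eta)=0\text{ and }D[t\eta]\in\mathcal T_0
\text{ for all }t\in\R\}.
\]

By \eqref{eq:comp}, $\mathcal N$ is a linear space. It is invariant under
permutations of the variables, because conjugation by a permutation matrix
permutes the generators of $\mathcal T_0$. The average of $\nu$ over all
permutations is the nonzero constant $\nu(0)$, so $\mathcal N$ contains the
constants. The linear coefficients of $\nu$ have sum zero and do not all vanish,
so two of them differ. Subtracting from $\nu$ its image under the corresponding
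transposition gives a nonzero multiple of some $y_i-y_j$ with $i\ne j$. By
symmetry, $\mathcal N$ contains all $y_i-y_j$. Hence
$\mathcal N=\{\eta:d(\eta)=0\}$.

Now let $\chi$ satisfy $\tau:=1+d(\chi)\ne0$. Then $\eta=\chi-(\tau q-p)$ lies in
$\mathcal N$, and $D[\chi]=D[\eta]\circ X_\tau\in\mathcal T_0$. The case
$\tau=0$ follows by passing to a limit.

\medskip
\emph{Step 3: from the direction $\one$ to all directions.}
Let $B$ now be any zero-one matrix for which $L_B$ is invertible. For every
affine $\chi$, Step~2 gives
\begin{equation}\label{eq:free}
\bigl(y\mapsto By+\chi(y)\one\bigr)
=D\bigl[(\chi-\omega)\circ L_B^{-1}\bigr]\circ L_B\in\mathcal T_0 .
\end{equation}

The determinant of the linear part $B-\beta\one\one^T$ of $L_B$ is a polynomial
in $\beta$ with integer coefficients and constant term $\det B$. So $L_B$ is
invertible whenever $B$ is. By \eqref{eq:free}, $I+E_{ij}\in\mathcal T_0$ for
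$i\ne j$.

Next, let $F_j=I-2E_{jj}$. The matrix $B=F_j+\one e_j^T$ has entries in
$\{0,1\}$, and
\[
\det(B-\beta\one\one^T)
=-\bigl(1+(e_j-\beta\one)^TF_j\one\bigr)=\beta(w-2)\ne0 .
\]
Taking $\chi(y)=-y_j$ in \eqref{eq:free} gives $F_j\in\mathcal T_0$. Hence
$I-E_{ij}=F_j(I+E_{ij})F_j\in\mathcal T_0$.

It follows that $U_i=\prod_{j\ne i}(I-E_{ji})$ and its inverse both belong to
$\mathcal T_0$. Since $U_i\one=e_i$, the maps $U_i\circ D[\chi]\circ U_i^{-1}$
are all the maps that replace the $i$-th coordinate by an affine function of $y$
and leave the others unchanged. By Gaussian elimination, every invertible affine
map is a composition of such maps. The invertible affine maps are dense among all
affine maps, and the proposition follows.
\end{proof}

The remaining argument adapts three known ideas. Keeping the inputs and the
partial outputs in separate coordinates is the register construction used in
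\cite{KidgerLyons2020}. The extraction of $t^2$ from a non-affine function by
smoothing goes back to de Leeuw and Katznelson \cite{deLeeuwKatznelson1963}.
Raising the degree of a shear by a commutator is the device behind Derksen's
theorem on tame automorphisms (see \cite[Section~5.2]{vandenEssen2000}).

\begin{proof}[Proof of Theorem~\ref{thm:width}]
If $\sigma$ is affine, so is every network, and density fails. Let $\sigma$ be
non-affine. Let $\mathcal T\supset\mathcal T_0$ be the closed semigroup generated
by the layers $\R^w\to\R^w$ with edge functions in $A_*\cup\{\sigma\}$, and put
\[
\mathcal U=\{u\in C(\R):\ \text{the map }y\mapsto y+u(y_1)e_2
\text{ belongs to }\mathcal T\}.
\]
Let $\xi$ be a nonconstant affine function on $\R^w$, and let $v\ne0$ satisfy
$\xi(y+v)=\xi(y)$. There is an invertible affine map whose first component is
$\xi$ and whose linear part sends $v$ to $e_2$. Conjugating by this map and using
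Proposition~\ref{prop:affine}, we get
\begin{equation}\label{eq:shear}
u\in\mathcal U\quad\Longleftrightarrow\quad
\bigl(y\mapsto y+u(\xi(y))v\bigr)\in\mathcal T .
\end{equation}
The set $\mathcal U$ is closed, stable under addition, and contains the affine
functions. By \eqref{eq:shear}, it is a linear space invariant under the
substitutions $t\mapsto at+b$ with $a\ne0$. We show that it contains all
polynomials.

First, $\rho\in\mathcal U$. Take $B=I+E_{32}$, and in the layer $L_B$ replace
$\psi_{21}=\lambda_0$ by $\sigma$. The vector $v=e_2-e_3$ satisfies $Bv=e_2$ and
$\one^Tv=0$. So the new layer is
\[
y\mapsto L_B(y)+\rho(y_1)e_2=L_B\bigl(y+\rho(y_1)v\bigr).
\]
As noted in Step~3, $L_B$ is invertible. Composing with $L_B^{-1}\in\mathcal T_0$
and applying \eqref{eq:shear} gives $\rho\in\mathcal U$.

Second, $t^2\in\mathcal U$. The convolution of $\rho$ with a smooth compactly
supported kernel is a limit of linear combinations of translates of $\rho$, so it
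lies in $\mathcal U$. Such convolutions approximate the non-affine function
$\rho$. Hence one of them, say $u$, has $u''(b)\ne0$ at some point $b$. As
$a\to0$,
\[
\frac{u(b+at)-u(b)-au'(b)t}{a^2}\longrightarrow\frac{u''(b)}2\,t^2
\]
uniformly on compact sets, and the left-hand side belongs to $\mathcal U$.

Third, $\mathcal U$ is stable under multiplication by $t$. By \eqref{eq:shear}
and the identity $4y_1y_3=(y_1+y_3)^2-(y_1-y_3)^2$, the maps
$Y_\pm(y)=y\pm y_1y_3e_2$ belong to $\mathcal T$. For $u\in\mathcal U$, so do the
maps $Z_\pm(y)=y\pm u(y_1)e_3$. Direct computation gives
\[
(Y_-\circ Z_-\circ Y_+\circ Z_+)(y)=y+y_1u(y_1)e_2 .
\]
Thus $\mathcal U$ contains all polynomials.

Let $f=(f_1,\dots,f_m):\R^n\to\R^m$ be a polynomial map. Each $f_i$ is a linear
combination of powers of nonzero linear forms. Composing the corresponding maps
\eqref{eq:shear}, we find that
\[
\Psi(y)=y+\sum_{i=1}^mf_i(y_1,\dots,y_n)\,e_{n+i}
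\]
belongs to $\mathcal T$.

It remains to attach the first and the last layer. Let
$T_{\rm in}:\R^n\to\R^w$ and $T_{\rm out}:\R^w\to\R^m$ be the layers with
$\psi_{ij}=\lambda_1$ for $i=j$ and $\psi_{ij}=\lambda_0$ otherwise. The affine
map $T_{\rm in}$ is injective, since $(T_{\rm in}x)_j-(T_{\rm in}x)_w=x_j$ for
$j\le n$. The affine map $T_{\rm out}$ is surjective, since it consists of $m$
components of the invertible map $L_I$. Hence there are affine maps
$S_1,S_2:\R^w\to\R^w$ with
\[
S_1(T_{\rm in}x)=(x,0),\qquad T_{\rm out}(S_2y)=(y_{n+1},\dots,y_{n+m}).
\]
Then $f=T_{\rm out}\circ(S_2\circ\Psi\circ S_1)\circ T_{\rm in}$, and the middle
factor belongs to $\mathcal T$. So $f$ is a uniform limit on $K$ of networks of
the required form. By the Stone--Weierstrass theorem, these networks are dense in
$C(K;\R^m)$.
\end{proof}

For $m=1$ and $n\ge3$, Theorem~\ref{thm:width} gives width $n+1$. No finite set
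of edge functions can improve this by more than one.

\begin{proposition}
Let $\mathcal E\subset C(\R)$ be finite and $n\ge2$. The KANs of width less than
$n$ with edge functions in $\mathcal E$ are not dense in $C([0,1]^n)$.
\end{proposition}

\begin{proof}
There are finitely many possible first layers $T$. By the Borsuk--Ulam theorem,
each of them identifies two distinct points $x_T,x'_T$ of the cube. Choose a
linear function $f$ with $f(x_T)\ne f(x'_T)$ for all $T$. Every network is then at
distance at least $\frac12\min_T|f(x_T)-f(x'_T)|>0$ from $f$.
\end{proof}

Three questions are not settled here. First, Proposition~\ref{prop:nec} and
Theorem~\ref{thm:class} decide the completeness of every affine family except
those that satisfy (C1) and (C3) and have $\Gamma(A)=c\Z$ for a non-integer
$c>1$. We do not know whether these families are complete. Second, for $m=1$ and
$n\ge3$, we do not know whether the least width at which $A_*$ serves every
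non-affine $\sigma$ is $n$ or $n+1$. Third, we do not know whether the five
hidden layers in Theorem~\ref{thm:depth} can be reduced to four or three.

\end{document}
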